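\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Efficient approximate subgame-perfect equilibria of sequential scheduling games in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Efficient approximate subgame-perfect equilibria in polynomial time}
\institute{}
\maketitle

\begin{abstract}
In sequential scheduling games on unrelated machines, subgame-perfect equilibria are PSPACE-hard to compute and can be very inefficient. Myopic players avoid the computation and limit the loss, but they may regret their choices by an unbounded factor. We show that polynomial time, rationality up to a constant factor, and efficiency can be had together.

Given positive rational processing times, any schedule of makespan $C$, and $\delta\in(0,1]$, we construct polynomial-time strategies whose outcome has makespan at most $(1+\delta)C$. In no subgame can a player reduce its cost by a factor of more than $1000/\delta$. The strategies work for any number of machines and for every order of play. Some slack is necessary: for every fixed $\alpha<(1+\sqrt5)/2$, finding the outcome of any $\alpha$-approximate subgame-perfect equilibrium is PSPACE-hard. Without computational limits, the worst-case inefficiency of the best $\alpha$-approximate equilibrium is exactly $\max\{1,1/(\alpha-1)\}$ for every $\alpha>1$.
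\end{abstract}

\section{Introduction}

An equilibrium is a doubtful prediction if the players cannot compute it. Chen and Xu~\cite{CX} raised this objection for sequential scheduling games. They replaced perfectly rational players by players who follow simple rules, and proved better efficiency guarantees for those rules. This leaves a basic question: how rational can computationally limited players be, and must society pay for their rationality? We show that polynomial time suffices for every player to be within a constant factor of its best response in every subgame, while the schedule is almost as good as any that a central planner can compute.

\paragraph{Sequential scheduling game (on unrelated machines).}
Each of $n$ jobs is a player, and job $j$ needs time $p_{i,j}$ on machine $i$. One after another, the jobs pick one of $m$ machines. A job pays the final load of its machine, so it has to predict how its successors will react. Paes Leme, Syrgkanis and Tardos~\cite{PST} proved that computing a \emph{subgame-perfect equilibrium} (SPE) is PSPACE-complete.

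\begin{table}[tb]
\centering
\caption{A game whose unique SPE (boxed) has makespan $3-3\eta$, for small $\eta>0$. The optimum is at most $1$. Empty entries are very large.}
\label{tab:example}
\begin{tabular}{c|c|c|c}
\toprule
 & job 1 & job 2 & job 3\\
\midrule
machine 0 & $1$ & & \\
machine 1 & $\boxed{1-\eta}$ & $1$ & \\
machine 2 & & $\boxed{2-2\eta}$ & $1$\\
machine 3 & & & $\boxed{3-3\eta}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Price of anarchy and the curse of rationality.}
The \emph{sequential price of anarchy} is the worst ratio between the makespan of an SPE and the optimal makespan. It lies between $2^{\Omega(\sqrt n)}$ and $2^n$~\cite{BFMM}. Choosing the best SPE does not give a constant ratio either, since the game of Table~\ref{tab:example} extends to any number of jobs. Greedy players have ratio $m$~\cite{AAFPW}. For players who see only their next $k$ successors, Chen and Xu~\cite{CX} prove the bound $O(2^k\min\{mk,n\})$. They call the harm done by foresight the \emph{curse of rationality}.

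\paragraph{Modeling the bounded rationality.}
Limited lookahead gives no guarantee to the individual player. Suppose that job 1 has times $(1,2)$ on two machines. It is followed by $k$ negligible jobs, and then by a job with times $(H,H^2)$. With $k$-lookahead, job 1 takes the first machine and pays more than $H$. The other machine would have cost it about $2$.

We therefore measure rationality by the gain that a player forgoes, and consider two models.
\begin{enumerate}
\item \emph{Players with polynomial time.} Strategies are arbitrary polynomial-time algorithms. They form an \emph{$\alpha$-SPE} if no player, after any history, can divide its cost by more than $\alpha$ by choosing differently.
\item \emph{Satisficing players.} In the spirit of Simon~\cite{Simon}, each player has a default machine, and leaves it only to save a factor of more than $1+\varepsilon$.
\end{enumerate}

\paragraph{Our contributions.}
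The results are as follows (see also Table~\ref{tab:results}).
\begin{enumerate}
\item Our main result is in Section~\ref{sec:poly}. For every $\delta\in(0,1]$, any schedule can be converted in polynomial time into a $(1000/\delta)$-SPE, at the price of a factor $1+\delta$ in the makespan. Starting from the $2$-approximation of Lenstra, Shmoys and Tardos~\cite{LST}, we obtain a polynomial-time $O(1/\delta)$-SPE of makespan at most $(2+2\delta)\OPT$. We know of no earlier polynomial-time $\alpha$-SPE for this game with constant $\alpha$, even with no requirement on the makespan.
\item In Section~\ref{sec:hard} we prove that $\alpha$ cannot be close to $1$. For every fixed $\alpha$ below the golden ratio, finding the outcome of any $\alpha$-SPE is PSPACE-hard. The number of machines is part of the input here.
\item Section~\ref{sec:sat} treats satisficing players. We use them to show that, for $\alpha>1$, the worst-case ratio of the best $\alpha$-SPE is exactly $\max\{1,1/(\alpha-1)\}$. With a greedy default, their ratio is at most $(1+1/\varepsilon)m$ for every lookahead.
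\end{enumerate}
The main result constructs one good equilibrium. It does not say that all approximate equilibria are good.

The difficulty is to deter deviations. After job $j$ deviates to machine $i$, the remaining jobs must follow a new plan that keeps $i$ heavily loaded. The new plan must itself deter deviations, and so on to depth $n$. Recomputing a good schedule from scratch is unsafe, because a tiny change in the input may remove the one long job that loaded $i$.

We divide each machine into \emph{pools}. At cost scale $\theta$, the pool for jobs of length at most $s$ has capacity $\sqrt{s\theta}$. These capacities sum to $O(\theta)$, and each of them halves when $\theta$ is divided by four. Linear programming prices then show that a pool that was full before the deviation is full again, one scale lower, after it.

\begin{table}[tb]
\centering
\caption{Rationality, computation and efficiency. Results of this paper are marked $*$. The rows on $\alpha$-SPE refer to a suitably selected equilibrium, and $\varphi=(1+\sqrt5)/2$.}
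\label{tab:results}
\begin{tabular}{l|c|c|c}
\toprule
Players & Forgone factor & Computation & Makespan$/\OPT$\\
\midrule
Greedy & unbounded & polynomial & $m$\\
$k$-lookahead & unbounded & polynomial for fixed $k$ & $O(2^k\min\{mk,n\})$\\
Exact SPE & $1$ & PSPACE-complete & $2^{\Omega(\sqrt n)}$ to $2^n$\\
Best $\alpha$-SPE $^*$ & $\alpha>1$ & PSPACE-hard if $\alpha<\varphi$ & $\max\{1,1/(\alpha-1)\}$\\
Theorem~\ref{thm:main} $^*$ & $1000/\delta$ & polynomial & at most $2+2\delta$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Further related work.}
Hassin and Yovel~\cite{HY} analyzed the game on identical machines. Chen et al.~\cite{CGMMP} improve its equilibria by letting an authority choose the order of play, whereas our result holds for every order. Groenland and Sch\"afer~\cite{GS} study limited lookahead in congestion games. De Jong and Uetz~\cite{dJU} bound the inefficiency of approximate SPE in set packing games.

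We borrow three ideas. Describing an equilibrium by a planned path, which is replaced after each deviation, goes back to Abreu~\cite{Abreu}. Treating players in decreasing order of cost scale is reminiscent of the algorithm of Caragiannis et al.~\cite{CFGS} for approximate Nash equilibria of congestion games. Our rounding step is the standard one for generalized assignment~\cite{ST,BD}.

\section{Preliminaries}

\paragraph{Sequential scheduling game on unrelated machines.}
All times $p_{i,j}$ are positive rationals, given in binary. A \emph{history} lists the jobs that have moved and the machines they chose. A strategy maps each history at which its job is to move to a machine. The \emph{load} of a machine is the total time of the jobs on it. The \emph{makespan} is the largest load, and $\OPT$ is the least makespan of a complete schedule.

\paragraph{Approximate equilibria.}
Fix a strategy profile, and a history $h$ at which job $j$ moves. Let $L_i(h)$ be the final load of machine $i$ when $j$ chooses $i$ and all later jobs follow the profile. The profile is an \emph{$\alpha$-SPE} if, at every $h$, the prescribed machine $i^*$ satisfies
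\[
L_{i^*}(h)\le \alpha\,L_i(h)\qquad\text{for every machine } i .
\]
For $\alpha=1$ this is an SPE. The profile is \emph{polynomial-time} if one deterministic algorithm, given the input and any history, returns the prescribed machine in polynomial time. Its \emph{outcome} is the schedule reached from the empty history.

\paragraph{Rounding.}
We recall the rounding of~\cite{ST,BD} in a two-sided form.

\begin{lemma}\label{lem:round}
Let $x$ assign jobs fractionally to bins, where job $j$ has time $p_{q,j}$ in bin $q$. Suppose that $p_{q,j}\le s_q$ whenever $x_{q,j}>0$, where $s_q>0$. In polynomial time we can assign each job $j$ to a single bin $q$ with $x_{q,j}>0$, so that the load of every bin $q$ changes by less than $s_q$ in absolute value.
\end{lemma}
\begin{proof}
For each bin, list the jobs with a positive fraction in it by nonincreasing time $w_1\ge\dots\ge w_d$. For every prefix of the list, require the number of its jobs assigned to the bin to lie between the floor and the ceiling of the corresponding sum in $x$. Require also that each job is assigned once. These are the constraints of a network flow with integer bounds, and $x$ satisfies them. So we can compute an integral solution.

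Let $e_t\in(-1,1)$ be the change in the $t$-th prefix sum of a bin, and put $w_{d+1}=0$. The load changes by $\sum_t (w_t-w_{t+1})e_t$, which is less than $w_1$ in absolute value. \qed
\end{proof}

\section{Players with polynomial time}\label{sec:poly}

Throughout this section we are given a schedule $\sigma$ of makespan $C$ and a rational $\delta\in(0,1]$. We scale the times so that they are integers and $\delta C\ge2$.

The players maintain a common \emph{plan}. It gives a machine and an integer \emph{level} to every job that has not moved. We will show that a job of level $\ell$ pays $O(4^\ell/\delta)$ if it follows the plan, and at least $4^{\ell-2}$ if it deviates.

\paragraph{Pools.}
For each machine $i$ and integer $r\ge0$ there is a \emph{pool} $q=(i,r)$. Its \emph{size limit} and its \emph{capacity at level $\ell$} are
\[
s_q=4^r,\qquad c_\ell(q)=2^{\ell+r}.
\]
We write $p_{q,j}=p_{i,j}$, and say that $j$ \emph{fits} $q$ if $p_{q,j}\le s_q$. Pools are only bookkeeping: a job in pool $(i,r)$ runs on machine $i$. We will use the inequality
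\begin{equation}\label{eq:margin}
c_\ell(q)-2s_q\ \ge\ c_{\ell-1}(q)\qquad\text{whenever } r\le \ell-2 .
\end{equation}

\paragraph{Rounds.}
A plan is built in rounds $\ell=T,T-1,\dots,0$, where the top level $T$ is specified below. Round $\ell$ \emph{settles} some jobs, which receive level $\ell$.

For round $\ell$, a job is \emph{fixed} if it has already moved or has been settled by a higher round. A fixed job has a machine, and it may belong to one pool of that machine. The \emph{content} of a pool is the total time of the jobs that belong to it. The jobs that are not fixed are \emph{active}. Each active job has a \emph{fallback} machine, supplied by round $\ell+1$. Round $\ell$ consists of the following steps.

\begin{enumerate}
\item Call a machine \emph{open} if its fixed jobs have total time less than $4^{\ell-1}$. A pool $(i,r)$ is \emph{available} if $i$ is open and $r<\ell$. Let $a_q$ be the content of $q$ at the start of the round.

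\item Take the active jobs that fit some available pool. Assign them fractionally to available pools that they fit, by solving
\[
\begin{aligned}
\min\ \sum_q z_q\quad\text{subject to}\quad
&\sum_q x_{q,j}=1 &&\text{for each job } j,\\
&a_q+\sum_j p_{q,j}x_{q,j}\le c_\ell(q)+z_q &&\text{for each pool } q,\\
&x,z\ge0 .
\end{aligned}
\]
Take an optimal dual solution, and let the \emph{price} $y_q\in[0,1]$ be the multiplier of the constraint for $q$. An available pool is \emph{saturated} if $y_q>0$. An active job is \emph{stuck} if every available pool that it fits is saturated. In particular, an active job that fits no available pool is stuck.

\item Round $x$ by Lemma~\ref{lem:round}. For each saturated pool, go through the jobs rounded to it, and \emph{admit} them one at a time as long as its content is below $c_\ell(q)$.

\item Settle all stuck jobs. An admitted job belongs to its pool and is planned on that pool's machine. Every other stuck job is planned on its fallback machine and belongs to no pool.

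\item Each active job that is not stuck gets, as its fallback for round $\ell-1$, the machine of the pool to which it was rounded.
\end{enumerate}

We say that the round \emph{proposes} the machines of the admitted jobs, and the fallback machines of Step 5. Thus a job of level $\ell$ is planned on a machine proposed for it by round $\ell$ or by round $\ell+1$. Round $0$ has no available pools, so it settles all remaining jobs.

\begin{lemma}\label{lem:props}
Every execution of round $\ell$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item An active job that is not stuck is assigned by $x$ only to unsaturated pools. Every unsaturated available pool satisfies $a_q+\sum_j p_{q,j}x_{q,j}\le c_\ell(q)$.
\item A job $j$ admitted to $q$ is stuck, and $y_qp_{q,j}\le y_{q'}p_{q',j}$ for every available pool $q'$ that it fits.
\item After the round, every saturated pool has content greater than $c_\ell(q)-s_q$.
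\item The jobs proposed for any one machine have total time less than $\frac43\,4^\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Complementary slackness gives three facts.
\begin{itemize}
\item If $x_{q,j}>0$, then $q$ minimizes $y_qp_{q,j}$ among the available pools that $j$ fits.
\item If $y_q<1$, then $z_q=0$.
\item If $y_q>0$, then the constraint for $q$ is tight.
\end{itemize}
Since all times are positive, the first two facts give (a) and (b).

By the third fact, a saturated pool has $a_q+\sum_jp_{q,j}x_{q,j}\ge c_\ell(q)$. Rounding loses less than $s_q$, and admission stops early only when the capacity has been reached. This gives (c).

The proposals arising from one pool total less than $c_\ell(q)+s_q$. For a saturated pool this follows from the admission rule. For an unsaturated pool it follows from (a) and Lemma~\ref{lem:round}. Finally, $\sum_{r<\ell}(2^{\ell+r}+4^r)<\frac43\,4^\ell$, which gives (d). \qed
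\end{proof}

\paragraph{The strategies.}
Above round $T$ we place a dummy round $T+1$. It regards all machines as open, settles no job, and proposes $\sigma_j$ as the fallback of each job $j$ that has not moved.

For the \emph{initial plan}, let $T\ge0$ be the largest integer with $2\cdot4^T\le\delta C$, and execute rounds $T+1,T,\dots,0$. Each job's strategy is to choose its machine in the current plan. After a job $j$ of level $\ell$ moves to machine $i$, the plan is updated as follows.
\begin{itemize}
\item \emph{Compliance.} If $i$ is the planned machine, nothing changes. If $j$ belongs to a pool, it stays in that pool.
\item \emph{Cheap deviation.} Suppose that $j$ deviates, and that the jobs that have moved to $i$, including $j$, have total time less than $4^{\ell-2}$. We keep the rounds above $\ell$, together with their fallbacks. We release from their machines and pools all jobs of level at most $\ell$ that have not moved. Then we execute rounds $\ell,\ell-1,\dots,0$ again.
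\item \emph{Restart.} After any other deviation, we release all jobs that have not moved. We reset $T$ to the least integer with $4^T>\sum_{i',j'}p_{i',j'}$, and execute rounds $T+1,T,\dots,0$.
\end{itemize}
A job that deviates is fixed on the machine it chose and belongs to no pool. All choices within a round are made by fixed deterministic rules, so the plan is a function of the history.

The \emph{current} execution of a round is its latest execution. Note that after the current execution of round $\ell$, every deviation has been cheap and has been made by a job of level less than $\ell$.

We first bound the cost of complying.

\begin{lemma}\label{lem:cost}
After any history, suppose that a job of level $\ell$ that has not moved is planned on machine $i$. If all remaining jobs comply, then the final load of $i$ is at most $(1000/\delta)\,4^{\ell-2}$.
\end{lemma}
\begin{proof}
Machine $i$ was open in the current execution of round $\ell+1$. This is clear if that round proposed $i$ for the job. Otherwise $i$ was open in the current round $\ell$. That round has a lower threshold, and its fixed jobs include those of round $\ell+1$.

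Call the initial planning, and each replanning after a deviation, a \emph{step}. Let $t$ be the last step that either executed a round of level at most $\ell+1$ with $i$ open, or was caused by a cheap deviation to $i$. By the previous paragraph, $t$ is no earlier than the step that produced the current round $\ell+1$. We split the final load of $i$ into three parts.

The first part consists of the jobs that had moved to $i$ by step $t$. They total less than $4^\ell$. If $i$ was open in one of the rounds in question, this follows from the definition of an open machine, or from the choice of $T$ in the case of the dummy round. Otherwise step $t$ came after the current round $\ell+1$. It was then caused by a cheap deviation to $i$ of level at most $\ell$, which gives the bound.

No job deviates to $i$ after step $t$, because there is no later restart and no later cheap deviation to $i$. So all other jobs on $i$ go there as planned.

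The second part consists of those among them with level at least $\ell+2$. They were fixed on $i$ in the current round $\ell+1$, in which $i$ was open. So they total less than $4^\ell$.

The third part consists of the rest. Each of these jobs was proposed for $i$ by a round of level at most $\ell+2$. No execution after step $t$ proposes $i$, so the proposal came from an execution that was current just after step $t$. By Lemma~\ref{lem:props}(d), the ordinary rounds contribute less than
\[
\sum_{\ell'\le\ell+2}\tfrac43\,4^{\ell'}<\tfrac{16}{9}\,4^{\ell+2}.
\]
The dummy round of a restart proposes less than $4^T$ in total, so it obeys the bound of Lemma~\ref{lem:props}(d) and is covered by this sum. The dummy round of the initial plan proposes at most $C$ for machine $i$. It counts only if $\ell\ge T-1$, and in that case $C<8\cdot4^T/\delta\le32\cdot4^\ell/\delta$.

The final load is therefore less than
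\[
\Bigl(2+\frac{256}{9}+\frac{32}{\delta}\Bigr)4^\ell\ \le\ \Bigl(488+\frac{512}{\delta}\Bigr)4^{\ell-2}\ \le\ \frac{1000}{\delta}\,4^{\ell-2}. \tag*{\qed}
\]
\end{proof}

The next lemma is the key step. It shows that replanning cannot empty the deviator's machine.

\begin{lemma}\label{lem:punish}
After any history, suppose that a job $j$ of level $\ell$ deviates to machine $i$ and all later jobs comply. Then the final load of $i$ is at least $4^{\ell-2}$.
\end{lemma}
\begin{proof}
There is nothing to prove unless the deviation is cheap. In that case $1\le p_{i,j}<4^{\ell-2}$, so $\ell\ge3$. We compare three executions:
\begin{itemize}
\item $R$, the execution of round $\ell$ that was current before the deviation;
\item $R'$, the new execution of round $\ell$;
\item $R''$, the new execution of round $\ell-1$.
\end{itemize}
Between $R$ and the move of $j$, no job of level at least $\ell$ deviated. Hence every job that was fixed in $R$ is fixed in $R'$ and $R''$, with the same machine and pool. It follows that a pool available in $R''$ is also available in $R'$ and in $R$.

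\smallskip
\noindent\emph{Claim. A pool that is saturated in $R$ and available in $R''$ is saturated in $R''$.}
\smallskip

Suppose not. Let $Y\ne\emptyset$ be the set of pools that are saturated in $R$, and available but unsaturated in $R''$. Write $y$ for the prices of $R$. Write $a''$ and $x''$ for the starting contents and the fractional assignment of $R''$.

For $q\in Y$, let $A_q$ be the set of jobs that were admitted to $q$ in $R$ and have not yet moved. In particular $j\notin A_q$. Any other job admitted to $q$ in $R$, except possibly $j$, has complied and still belongs to $q$. If $j$ was admitted to $q$, its departure removes at most $s_q$. So Lemma~\ref{lem:props}(c) and \eqref{eq:margin} give
\begin{equation}\label{eq:over}
a''_q+\sum_{u\in A_q}p_{q,u}\ >\ c_\ell(q)-2s_q\ \ge\ c_{\ell-1}(q).
\end{equation}

The pool $q$ is unsaturated in $R'$. Otherwise Lemma~\ref{lem:props}(c) and \eqref{eq:margin} would give $a''_q>c_{\ell-1}(q)$, contradicting Lemma~\ref{lem:props}(a) for $R''$.

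Now take $u\in A_q$. It was released, and it fits $q$. So it is not stuck in $R'$, and it is active in $R''$. It is not stuck in $R''$ either, so $x''$ assigns it only to pools that are unsaturated in $R''$. These pools were available in $R$, where $u$ was stuck, so they were saturated in $R$. Thus $x''$ assigns $u$ entirely within $Y$. By Lemma~\ref{lem:props}(b) for $R$,
\[
\sum_{q'\in Y}y_{q'}\,p_{q',u}\,x''_{q',u}\ \ge\ y_q\,p_{q,u}.
\]
Sum this over the disjoint sets $A_q$. Using Lemma~\ref{lem:props}(a) for $R''$, we get
\[
\sum_{q\in Y}y_q\,c_{\ell-1}(q)
\ \ge\ \sum_{q\in Y}y_q\Bigl(a''_q+\sum_u p_{q,u}x''_{q,u}\Bigr)
\ \ge\ \sum_{q\in Y}y_q\Bigl(a''_q+\sum_{u\in A_q}p_{q,u}\Bigr).
\]
Every $y_q$ in these sums is positive, so this contradicts \eqref{eq:over}. The claim follows.

\smallskip
If $i$ is not open in $R''$, then its fixed jobs already total at least $4^{\ell-2}$, and we are done. Otherwise the pool $q=(i,\ell-2)$ is available in $R''$, and hence in $R$. Job $j$ fits $q$ and was stuck in $R$, so $q$ was saturated in $R$. By the claim it is saturated in $R''$. By Lemma~\ref{lem:props}(c), its content in the new plan exceeds
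\[
c_{\ell-1}(q)-s_q=2^{2\ell-3}-4^{\ell-2}=4^{\ell-2}.
\]
All of this content ends on machine $i$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Given a sequential scheduling game on unrelated machines, a schedule of makespan $C$, and a rational $\delta\in(0,1]$, there is a polynomial-time $(1000/\delta)$-SPE whose outcome has makespan at most $(1+\delta)C$. The same strategies have these properties for every order of play.
\end{theorem}
\begin{proof}
Consider any history, and let $\ell$ be the level of the job that moves next. If it complies, the plan is carried out, and by Lemma~\ref{lem:cost} it pays at most $(1000/\delta)4^{\ell-2}$. If it deviates, it pays at least $4^{\ell-2}$ by Lemma~\ref{lem:punish}. So the profile is a $(1000/\delta)$-SPE.

Its outcome is the initial plan. There the dummy round proposes at most $C$ for each machine. By Lemma~\ref{lem:props}(d), the other rounds together propose less than $\frac{16}{9}4^T\le\delta C$.

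To find its move, a job replays the history. This takes at most $n+1$ steps of $O(1+\log\sum_{i,j}p_{i,j})$ rounds each. A round solves one linear program and one flow problem, both of polynomial size. Neither the construction nor the proofs use the order of the jobs that have not moved. \qed
\end{proof}

Lenstra, Shmoys and Tardos~\cite{LST} compute in polynomial time a schedule of makespan at most $2\,\OPT$. Taking it as $\sigma$ gives the following.

\begin{corollary}
For every rational $\delta\in(0,1]$, sequential scheduling games on unrelated machines have a polynomial-time $(1000/\delta)$-SPE of makespan at most $(2+2\delta)\OPT$.
\end{corollary}

\section{Players with a small tolerance}\label{sec:hard}

We now show that the factor in Theorem~\ref{thm:main} cannot be brought close to $1$, whatever makespan we accept. The reduction needs loads to act as signals that force later jobs by a margin greater than $\alpha$. Below the golden ratio, such a signal can be amplified as it is passed on.

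\begin{theorem}\label{thm:hard}
Fix $1\le\alpha<(1+\sqrt5)/2$. Given a sequential scheduling game on unrelated machines, it is PSPACE-hard to find a schedule that is the outcome of some $\alpha$-SPE.
\end{theorem}
\begin{proof}
We reduce from deciding a quantified Boolean formula whose matrix $\psi$ has $b\ge1$ clauses, each of at most three literals. Fix a rational $\beta$ with $\alpha<\beta<(1+\sqrt5)/2$. Then $\gamma=\beta/(\beta^2-1)>1$, and
\begin{equation}\label{eq:amp}
\gamma^{t-1}+\gamma^t/\beta=\beta\gamma^t\qquad\text{for all } t.
\end{equation}
Let $d$ be the least integer with $\gamma^d\ge12(b+1)$, and let $\eta=1/(2n)$, where $n$ is the number of jobs defined below.

There are machines $X_u^0,\dots,X_u^d$ for each literal $u$, and a machine $Z_c$ for each clause $c$. The jobs move in the following order. All times not listed equal $2\gamma^d$.
\begin{enumerate}
\item \emph{Variable jobs}, in the order of the quantifiers. The job of variable $v$ has time $1$ on $X_v^0$ and on $X_{\neg v}^0$. Its choice between them makes the corresponding literal true.
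\item \emph{Amplifiers.} For each literal $u$ and for $t=1,\dots,d$ in turn, there is a job with time $\gamma^t/\beta$ on $X_u^{t-1}$ and time $\gamma^t$ on $X_u^t$.
\item \emph{Probes.} For each clause $c$ and literal $u\in c$, there is a job with time $\eta$ on $X_u^d$ and time $2(b+1)$ on $Z_c$.
\item \emph{Punishers.} Each has time $1$ on a \emph{target} and time $\eta$ on some \emph{sensors}.
\begin{itemize}
\item For each literal $u$ of an existential variable and each clause $c$, one punisher has target $X_u^0$. Its sensors are $X_u^d$ and the machines $X_{\neg w}^d$ for $w\in c$.
\item For each literal $u$ of a universal variable, one punisher has target $X_u^0$. Its sensors are $X_u^d$ and all the machines $Z_c$.
\end{itemize}
\end{enumerate}

Given a truth assignment, call $X_u^d$ \emph{on} if $u$ is true, and $Z_c$ \emph{on} if $c$ is satisfied. Otherwise these machines are \emph{off}. The \emph{intended} moves of the jobs in groups 2--4 are as follows.
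\begin{itemize}
\item Amplifier $t$ of $u$ chooses $X_u^t$ if $u$ is true, and $X_u^{t-1}$ otherwise.
\item The probe of $(c,u)$ chooses $Z_c$ if $u$ is true, and $X_u^d$ otherwise.
\item A punisher chooses a sensor that is off. If there is none, it chooses its target.
\end{itemize}

We claim that in an $\alpha$-SPE, once the variable jobs have chosen a truth assignment, all later moves are intended. We use backward induction. Consider a job whose predecessors in groups 2--4 moved as intended. If it does so too, then by induction so do its successors. In that play, a machine that is off receives only jobs of time $\eta$, so its load is at most $1/2$. Any other move costs at least the present load of the chosen machine plus the job's own time. The comparison is:
\begin{center}
\begin{tabular}{l|c|c}
\toprule
Job & Intended move costs at most & Other moves cost at least\\
\midrule
Amplifier $t$, literal true & $\gamma^t$ & $\beta\gamma^t$, by \eqref{eq:amp}\\
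Amplifier $t$, literal false & $\gamma^t/\beta$ & $\gamma^t$\\
Probe, literal true & $6(b+1)$ & $\gamma^d\ge12(b+1)$\\
Probe, literal false & $1/2$ & $2(b+1)$\\
Punisher, some sensor off & $1/2$ & $1$\\
Punisher, all sensors on & $b+1$ & $2(b+1)$\\
\bottomrule
\end{tabular}
\end{center}
In every row the ratio is at least $\beta>\alpha$, which proves the claim.

Consequently, the job of an existential variable pays $1$ if $\psi$ ends up true, and between $2$ and $b+1$ otherwise. The job of a universal variable pays $1$ if $\psi$ ends up false, and $2$ otherwise. An unlisted machine costs at least $2\gamma^d$.

Since $\alpha<2$, backward induction shows that each variable job chooses one of its two literals, and makes a winning choice for its quantifier whenever one exists. Hence the assignment in the outcome of any $\alpha$-SPE satisfies $\psi$ exactly when the quantified formula is true. For fixed $\alpha$, the construction has polynomial size. \qed
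\end{proof}

\section{Satisficing players}\label{sec:sat}

We now drop the limit on computation and ask how much tolerance efficiency requires. Fix $\varepsilon>0$ and give each job a default machine. A \emph{satisficing} job computes the final cost of each choice by backward induction, knowing that its successors are satisficing too. It keeps its default unless the default costs more than $1+\varepsilon$ times the best choice. In that case it takes a best choice. By definition, these strategies form a $(1+\varepsilon)$-SPE.

\begin{lemma}\label{lem:sat}
If the defaults form a schedule of makespan $C$, then satisficing players reach makespan at most $\max\{1,1/\varepsilon\}\,C$.
\end{lemma}
\begin{proof}
Call a history \emph{good} if, on every machine, the jobs that have left their defaults have total time at most $C/\varepsilon$. All loads in a good history are at most $C+C/\varepsilon$.

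We show by backward induction that play from a good history stays good. If the next job keeps its default, the history remains good. By induction the job then pays at most $C+C/\varepsilon$. So it leaves its default only to pay at most $(C+C/\varepsilon)/(1+\varepsilon)=C/\varepsilon$, and such a move also keeps the history good.

In the outcome, a machine holding a job that left its default therefore has load at most $C/\varepsilon$. Every other machine has load at most $C$. \qed
\end{proof}

\begin{theorem}\label{thm:tradeoff}
For every $\alpha>1$, the supremum over all games of the ratio between the makespan of the best $\alpha$-SPE and $\OPT$ equals $\max\{1,1/(\alpha-1)\}$. In particular, every game has a $2$-SPE with an optimal outcome.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:sat} to an optimal schedule with $\varepsilon=\alpha-1$.

For the lower bound, fix a rational $\beta>\alpha$. Put $b_0=0$ and $b_t=(b_{t-1}+1)/\beta$. Take machines $0,\dots,n$. Job $t$ has time $1$ on machine $t-1$, time $b_t$ on machine $t$, and time $\beta b_n$ elsewhere. Then $\OPT\le1$.

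We show by backward induction that in every $\alpha$-SPE, if each earlier job $t'$ is on machine $t'$, then job $t$ chooses machine $t$. By induction that choice costs exactly $b_t$. Every other choice costs at least $\min\{b_{t-1}+1,\beta b_n\}=\beta b_t>\alpha b_t$.

So every $\alpha$-SPE has makespan $b_n$, which tends to $1/(\beta-1)$ as $n$ grows. Let $\beta$ tend to $\alpha$. \qed
\end{proof}

A similar argument applies when nobody supplies a schedule. Let a job's default be the \emph{greedy} machine, which minimizes the present load plus the job's own time. A satisficing job with \emph{$k$-lookahead} applies the satisficing rule in the game consisting of itself and its next $k$ successors.

\begin{theorem}
Satisficing players with greedy defaults reach makespan at most $(1+1/\varepsilon)\,m\cdot\OPT$, for every lookahead $k$.
\end{theorem}
\begin{proof}
Let $p_j=\min_ip_{i,j}$ and $P=\sum_jp_j$, so that $P\le m\cdot\OPT$. Call a history of the first $j$ jobs \emph{good} if its makespan is at most $P/\varepsilon+p_1+\dots+p_j$. A greedy move keeps a history good.

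In any truncated game, we show by backward induction that play from a good history stays good. By induction, the default has anticipated cost at most $P/\varepsilon+P$. So a job leaves it only for an anticipated cost of at most $P/\varepsilon$, and such a move keeps the history good.

Each actual move is the first move of a truncated game. Hence the final schedule is good. \qed
\end{proof}

\section{Conclusion}

In sequential scheduling, both the intractability and the forced inefficiency of subgame perfection depend on asking for nearly exact best responses. Players who tolerate a constant factor can coordinate, in polynomial time and in any order, on a schedule almost as good as any schedule given to them.

Our constant is large, and we have not optimized it. Unless $\mathrm{P}=\mathrm{PSPACE}$, the threshold for polynomial-time $\alpha$-SPE lies between the golden ratio and $1000$, and we leave its value open. It is also open whether the loss of $1+\delta$ in the makespan can be achieved in polynomial time with a factor $\alpha$ independent of $\delta$. By Lemma~\ref{lem:sat}, such equilibria exist already for $\alpha=2$.

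\end{document}
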